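# The price of a Lyapunov certificate for stable input-output maps of state-linear, state-affine, LPV, and switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decaying input-output map of finite Hankel-rank has a stable realization, but that realization may lack the Lyapunov function through which a learning method enforces stability. We ask how many states it costs to insist on one. We consider finitely many modes, at least two, and homogeneous Lyapunov polynomials of even degree $D$ that decrease on the convex hull of the modes. For $D=2$ this is quadratic stability.

Consider the maps of rank at most $n\ge2$ that are bounded by $\beta^t$ at time $t$, with any finite number of outputs and initial states. For fixed $D$ and $1-1/(9D^2)\le\beta<1$, certified approximation to uniform accuracy $\varepsilon\le1/16$ takes $\Theta(n\log(1/\varepsilon)/(1-\beta))$ states in the worst case, as many as cutting off the response. For a fixed number of modes, the least degree that permits exact certified realization of all these maps is $\Theta((1-\beta)^{-1/2})$. Finally, an individual map of finite rank has a certified realization iff it decays in a norm associated with $D$. If it decays uniformly but grows exponentially in that norm, certified approximation takes $\Theta(\log(1/\varepsilon))$ states.

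## I. Introduction

We study the approximation of stable *state-linear systems (SLS)*
$$x(t+1)=A_{u(t)}x(t),\qquad y(t)=Cx(t),\qquad u(t)\in Q=\{1,\dots,n_p\},\tag{1}$$
where $n_p\ge2$ and the initial state is one of the columns of a matrix $B$.

Petreczky, Ortega, Rossmannek and Daróczy [1] proved that if the response of (1) decays uniformly, then its minimal realizations are exponentially stable. Restricting identification to stable models therefore costs no states. Learning methods, however, often search a smaller class, namely models with a Lyapunov function of a prescribed type, usually quadratic [2], [3]. *How many states does this stronger restriction cost?*

We call (1) *$D$-certified* if a positive definite form of degree $D$ decreases strictly under every convex combination of the matrices $A_q$. This is the natural requirement for polytopic linear parameter-varying (LPV) systems. For convex forms, including quadratic ones, it says that the form is a common Lyapunov function of the $A_q$.

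Our *first contribution* concerns an individual map of finite Hankel-rank. We define a norm on its values at time $k$ and show that a $D$-certified realization exists exactly when this norm tends to zero. This is an input-output test of the kind suggested in the conclusions of [1]. If the map decays uniformly but the norm grows exponentially, then accuracy $\varepsilon$ costs $\Theta(\log(1/\varepsilon))$ states.

Our *second contribution* is the worst-case cost. Suppose that a response of rank $n$ is bounded by $\beta^t$. Cutting it off gives a certified model with about $n\ln(1/\varepsilon)/(1-\beta)$ states. We show that when $D^2(1-\beta)\le1/9$ and $\varepsilon\le1/16$, this is optimal up to a factor $O(D^2)$ for an explicit map with $n/2$ outputs and $n/2$ initial states. In particular, a stable scalar system with two states can force every quadratically stable model to have order proportional to the memory length $1/(1-\beta)$, even at constant accuracy. The condition on $D$ has the right order for fixed $n_p$: when $D^2(1-\beta)\ge2^{n_p}$, every such map has an exact $D$-certified realization, possibly a very large one.

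We then transfer the results to state-affine systems (SAS) with finitely many inputs, to affine LPV systems scheduled on a simplex (LPV-SSA), and, for quadratic certificates, to linear switched systems (LSS).

**Related work.** Stable switched systems need not have a quadratic Lyapunov function [4], or one of any fixed degree [5]–[7]. These results concern a given state-space representation. The closest input-output result is [8, Thm. 3]: quadratic stability passes from any realization to the minimal ones. It can exclude exact certified realization, but gives no bound for approximation. Our lower bounds cover all models with a nearby response, with no assumption on the size of their coefficients or the conditioning of their Lyapunov functions. We know of no earlier bounds of this kind.

Kronecker lifting gives certificates of degree $O(\ln n_p/(1-\beta))$ without changing the realization [9], [10]. Redundant states reduce the dependence on $1/(1-\beta)$ to a square root. Storing past modes to simplify a Lyapunov function is an idea from [11], [12]. Contractive realizations on Banach spaces, where the norm is unrestricted, are characterized in [13].

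Several of our tools are classical. For $D=2$ our norm is a real Haagerup tensor norm, and the realization test is in the spirit of Paulsen's similarity theorem [14]. The passage from norms to eigenvalues is modeled on the Berger–Wang theorem [15]. Lemma III.3 uses Walsh's method of Blaschke products [16]. The two matrices in our example are the transposes of a pair due to Ando and Shih [4]; see also [10].

## II. Preliminaries

We write $Q^k$ for the words of length $k$ and $Q^*$ for all finite words, including the empty word $\varnothing$. For $w=w[1]\cdots w[k]$, let $|w|=k$ and $A_w=A_{w[k]}\cdots A_{w[1]}$, with $A_\varnothing=I$. The standard simplex in $\mathbb R^{n_p}$ is $\Delta$, standard unit vectors are denoted by $e_q$, and $A(p)=\sum_qp_qA_q$ for $p\in\mathbb R^{n_p}$. The Euclidean and spectral norms are $\|\cdot\|_2$, and the spectral radius is $\rho$. A *form* is a real homogeneous polynomial. Throughout, $D\ge2$ is even, and $T_D$ is the Chebyshev polynomial of degree $D$.

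### A. Realizations and certificates

A *response map* is a function $H:Q^*\to\mathbb R^{n_y\times m}$, whose columns are the responses from $m$ initial states. The SLS $(\{A_q\},B,C)$ *realizes* $H$ if $H(w)=CA_wB$ for all $w$. The *Hankel-rank* of $H$ is the dimension of the span of the functions $w\mapsto H(vw)e_j$, for $v\in Q^*$ and $j\le m$. We call $H$ *uniformly decaying (UD)* if $\max_{|w|=k}\|H(w)\|_2\to0$ as $k\to\infty$.

We use two known facts.

- A map is realizable iff its Hankel-rank $n$ is finite. Its minimal realizations have dimension $n$. For these, the columns of the matrices $A_vB$ span $\mathbb R^n$, and the rows of the matrices $CA_v$ span $\mathbb R^{1\times n}$ ([17], [1, Sec. II]).
- A UD map of finite Hankel-rank satisfies $\|H(w)\|_2\le K\beta^{|w|}$ for some $K$ and some $\beta\in(0,1)$ [1, Sec. III].

Thus, in a minimal realization, any $x\in\mathbb C^n$ and $y\in\mathbb C^{1\times n}$ are finite sums $x=\sum_vA_vBb_v$ and $y=\sum_{v'}c_{v'}CA_{v'}$, with real coefficient vectors if $x,y$ are real. Consequently,
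$$yA_wx=\sum_{v,v'}c_{v'}H(vwv')b_v\qquad(w\in Q^*).\tag{2}$$

A positive definite form $V$ of degree $D$ has *rate* $\theta>0$ for $\{A_q\}$ if
$$V(A(p)x)\le\theta^DV(x)\qquad\text{for all }x\text{ and all }p\in\Delta.\tag{3}$$
The family, or a system with these state matrices, is *$D$-certified* if such a $V$ exists with $\theta<1$. Let $N_D(H,\varepsilon)$ be the least dimension of a $D$-certified SLS whose response $G$ satisfies
$$\sup_{w\in Q^*}\|H(w)-G(w)\|_2\le\varepsilon.$$

**Lemma II.1.** *A block triangular family is $D$-certified if each family of diagonal blocks is $D$-certified.*

*Proof.* The sum of the forms of the blocks has some rate $\theta<1$ for the block diagonal part. A block diagonal scaling makes the other blocks arbitrarily small. By compactness of $\{V=1\}\times\Delta$, the same form has rate $(1+\theta)/2$ once they are small enough. ∎

Given an $n$-dimensional realization of $H$, its *truncation at time $t$* has state $(x_0,\dots,x_{t-1})\in(\mathbb R^n)^t$, updates $x_0^+=0$ and $x_{j+1}^+=A_qx_j$, and output $C\sum_jx_j$. The initial state is placed in $x_0$. The response equals $H(w)$ for $|w|<t$ and is zero otherwise. The diagonal blocks vanish, so the truncation is $D$-certified for every $D$.

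### B. A norm on response maps

A *chain* of length $k\ge1$ consists of finite-dimensional real spaces $Z_0,\dots,Z_k$, positive definite forms $V_j$ of degree $D$ on $Z_j$, and linear maps $L_{j,q}:Z_{j-1}\to Z_j$. We require $Z_0=Z_k=\mathbb R$, $V_0(s)=V_k(s)=s^D$, and
$$V_j(L_j(p)z)\le V_{j-1}(z)\qquad(z\in Z_{j-1},\ p\in\Delta),$$
where $L_j(p)=\sum_qp_qL_{j,q}$. The chain *computes* the scalar function $w\mapsto L_{k,w[k]}\cdots L_{1,w[1]}$ on $Q^k$.

Let $\mathcal K_k$ be the set of functions computed by chains. For $h,P:Q^k\to\mathbb R$, define
$$\|h\|_{D,k}=\inf\{c>0:h/c\in\mathcal K_k\},\qquad \|P\|_D^*=\sup_{g\in\mathcal K_k}\Big|\sum_wP(w)g(w)\Big|,$$
and write $P(A)=\sum_wP(w)A_w$. For a matrix-valued map $H$ on $Q^*$, let $\|H\|_{D,k}$ be the largest norm of an entry restricted to $Q^k$. Put
$$\gamma_D(H)=\limsup_{k\to\infty}\|H\|_{D,k}^{1/k}.$$

**Lemma II.2.**

**(a)** *$\|\cdot\|_{D,k}$ is a norm on the functions $Q^k\to\mathbb R$, with dual norm $\|\cdot\|_D^*$.*

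**(b)** *The function $vw\mapsto h(v)g(w)$, where $v\in Q^k$ and $w\in Q^l$, has norm at most $\|h\|_{D,k}\|g\|_{D,l}$. For fixed words $v,v'$,*
$$\|w\mapsto h(vwv')\|_{D,k}\le\|h\|_{D,k+|v|+|v'|}.$$

**(c)** *Suppose that a form of degree $D$ has rate $\theta$ for $\{A_q\}$. Then $\|w\mapsto CA_wB\|_{D,k}=O(\theta^k)$ for all $B,C$. If $\theta\le1$, then $\rho(P(A))\le\|P\|_D^*$ for every $P$.*

*Proof.* (a) The set $\mathcal K_k$ is symmetric, and its elements are bounded by $1$. It contains the indicator of each word $w$: take $Z_j=\mathbb R$, $V_j(s)=s^D$, and $L_{j,q}=1$ if $q=w[j]$ and $0$ otherwise.

It is also convex. Run two chains in parallel from the same input, give the inner spaces the forms $aV_j'+(1-a)V_j''$, and combine the outputs with weights $a$ and $1-a$. Convexity of $s^D$ shows that this is a chain. Hence the gauge of $\mathcal K_k$ is a norm.

(b) For the first claim, concatenate chains. For the second, absorb the maps belonging to $v$ and $v'$ into the first and last remaining maps.

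(c) Let $|\cdot|_V$ be the norm whose unit ball is the convex hull of $\{V\le1\}$. Then
$$|\xi|_V\le V(\xi)^{1/D}.\tag{4}$$
Let $V(x)\le1$, and let the row vector $y$ have dual norm at most $1$. Use $V$ on all inner spaces and use the maps $\theta^{-1}A_q$, preceded at the first step by $s\mapsto sx$ and followed at the last by $y$. By (4) this is a chain, and it computes $\theta^{-k}yA_wx$. The first claim follows by scaling $x$ and $y$.

For the second claim we may take $\theta=1$. Then $|yP(A)x|\le\|P\|_D^*$ for all such $x,y$. Thus $|P(A)x|_V\le\|P\|_D^*$ on $\{V\le1\}$ and on its convex hull. This bounds an operator norm of $P(A)$. ∎

For $D\ge4$, the norm is given by a finite-dimensional convex program that involves no state spaces. Regard $h:Q^k\to\mathbb R$ as a linear functional on $(\mathbb R^{n_p})^{\otimes k}$, with value $h(w)$ at $e_{w[1]}\otimes\cdots\otimes e_{w[k]}$.

**Lemma II.3.** *Let $D\ge4$. Then $\|h\|_{D,k}^D$ is the infimum of the constant $W_0$ over all sequences of polynomials $W_j(p^1,\dots,p^j)$, $0\le j\le k$, that are homogeneous of degree $D$ in each $p^i$ and satisfy*
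$$W_k=h(p^1\otimes\cdots\otimes p^k)^D,\qquad W_{j+1}(p^1,\dots,p^j,p)\le W_j(p^1,\dots,p^j)\tag{5}$$
*for $0\le j<k$, all $p^i\in\mathbb R^{n_p}$ and all $p\in\Delta$.*

*Proof.* A chain computing $h$ gives the solution $W_j=V_j(L_j(p^j)\cdots L_1(p^1)1)$ with $W_0=1$. By scaling, the infimum is at most $\|h\|_{D,k}^D$.

Conversely, take a solution and $\delta>0$. Add $\delta(k-j)\prod_{i\le j}\|p^i\|_2^D$ to $W_j$. Since $\|p\|_2\le1$ on $\Delta$, the inequalities (5) become strict whenever all $p^i$ are nonzero.

Each monomial of $W_j$ is a product of $D$ entries of $p^1\otimes\cdots\otimes p^j$. Hence $W_j$ extends to a form $\widehat W_j$ of degree $D$ on $(\mathbb R^{n_p})^{\otimes j}$. Let $F_j(z)$ be $\|z\|_2^{D-4}$ times the sum of the squared $2\times2$ minors of the $j$ matrices obtained by flattening $z$ along one factor. This is a nonnegative form of degree $D$, and it vanishes exactly on the product tensors.

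Set $U_k(z)=h(z)^D$. For $j=k-1,\dots,1$ we choose $U_j=\widehat W_j+K_jF_j$ as follows. On the compact set $\{\|z\|_2=1\}\times\Delta$, the function $\widehat W_j(z)-U_{j+1}(z\otimes p)$ is positive wherever $F_j(z)=0$, by the strict form of (5). So $F_j$ is bounded away from zero where this function is nonpositive. For large $K_j$ we therefore have
$$U_j(z)>U_{j+1}(z\otimes p)\ge0\qquad(z\ne0,\ p\in\Delta).$$
Also $U_1(p)=W_1(p)<W_0$ on $\Delta$.

Now use the forms $U_j$ and the maps $z\mapsto z\otimes e_q$. Multiply the first map by $W_0^{-1/D}$ and follow the last by $h$. This chain computes $W_0^{-1/D}h$, so $\|h\|_{D,k}^D\le W_0$. Let $\delta\to0$. ∎

## III. Main results

**Theorem III.1.** *Let $H$ be a response map of finite Hankel-rank.*

**(A)** *$H$ has a $D$-certified realization iff $\|H\|_{D,k}\to0$, iff $\gamma_D(H)<1$. Moreover, $\gamma_D(H)$ is the infimum of the rates in (3) over all realizations of $H$ and all positive definite forms of degree $D$.*

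**(B)** *If $H$ is UD and $\gamma_D(H)>1$, then $N_D(H,\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending on $H$ and $D$.*

*Proof.* We may assume $H\ne0$. Let $(\{A_q\},B,C)$ be a minimal realization, of dimension $n$. We prove three implications.

**(I) $\|H\|_{D,k}\to0$ $\implies$ $H$ has a $D$-certified realization.** By (2) and Lemma II.2(b), $\|w\mapsto A_w\|_{D,k}\to0$. Fix $k\ge2$ for which this norm is less than $1/(2n)$. Then $(A_w)_{il}=h^{il}(w)/(2n)$ on $Q^k$, where $h^{il}$ is computed by a chain $(Z_j^{il},V_j^{il},L_{j,q}^{il})$.

Put $Y_0=\mathbb R^n$ and $U_0(x)=\sum_lx_l^D$. For $0<j<k$, put $Y_j=\bigoplus_{i,l}Z_j^{il}$ and $U_j(z)=\frac1n\sum_{i,l}V_j^{il}(z^{il})$. Define a cyclic map $F_q$ on $Y_0\oplus\cdots\oplus Y_{k-1}$ by
$$\begin{aligned}
Y_0\to Y_1&:\quad x\mapsto(L_{1,q}^{il}x_l)_{i,l},\\
Y_{j-1}\to Y_j&:\quad z\mapsto(L_{j,q}^{il}z^{il})_{i,l}\qquad(1<j<k),\\
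Y_{k-1}\to Y_0&:\quad z\mapsto\Big(\frac1{2n}\sum_lL_{k,q}^{il}z^{il}\Big)_i.
\end{aligned}$$
Let $p\in\Delta$. For $0<j<k$ and $z\in Y_{j-1}$ we have $U_j(F(p)z)\le U_{j-1}(z)$. For $z\in Y_{k-1}$, convexity of $s^D$ gives
$$U_0(F(p)z)\le\frac{n^{D-1}}{(2n)^D}\sum_{i,l}V_{k-1}^{il}(z^{il})=2^{-D}U_{k-1}(z).$$
Hence, with $\theta=2^{-1/k}$, the form $\sum_j\theta^{Dj}U_j$ has rate $\theta$. For $|w|=k$, the product $F_w$ acts on $Y_0$ as $A_w$.

To produce the outputs at intermediate times, denote the $Y_0$-component by $\xi_0$. Add states $\xi_1,\dots,\xi_{k-1}\in\mathbb R^n$ with $\xi_{j+1}^+=A_q\xi_j$ for $0\le j\le k-2$. Place the initial state $x$ in $\xi_0$ and use the output $C\sum_j\xi_j$. After any word $w$, the component $\xi_j$ with $j\equiv|w|\pmod k$ equals $A_wx$, and the other $\xi_j$ vanish. This system realizes $H$. It is block triangular, with diagonal blocks $F_q$ and $0$, so Lemma II.1 applies.

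**(II) $\gamma_D(H)>1$ $\implies$ there are $k$ and $P:Q^k\to\mathbb R$ with $\|P\|_D^*\le1$ and $\rho(P(A))>1$.** Suppose not, and let $\tau(w)=\operatorname{tr}A_w$. Then $|\operatorname{tr}P(A)|\le n$ whenever $\|P\|_D^*\le1$. By duality, $\|\tau\|_{D,k}\le n$ for all $k$.

Choose a basis in which $A_q=E_q+R_q$, where $R_q$ is strictly block upper triangular and $\{E_q\}$ is block diagonal with irreducible blocks. The algebra $\mathcal A=\operatorname{span}\{E_w:w\in Q^*\}$ has a faithful semisimple module, so it has no nonzero nil ideal. The set
$$\{X\in\mathcal A:\operatorname{tr}(YX)=0\text{ for all }Y\in\mathcal A\}$$
is an ideal. Its elements satisfy $\operatorname{tr}X^j=0$ for all $j\ge1$, so they are nilpotent, and the ideal is zero. Thus every linear functional on $\mathcal A$ has the form $X\mapsto\operatorname{tr}(YX)$ with $Y\in\mathcal A$.

In particular, each entry of $w\mapsto E_w$ is a fixed finite linear combination of the functions $w\mapsto\operatorname{tr}(E_vE_w)=\tau(wv)$. By Lemma II.2(b), $\|w\mapsto E_w\|_{D,k}$ is bounded in $k$.

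Now expand $A_w$, $|w|=k$, according to the positions of the factors $R_q$. Terms with $n$ or more such factors vanish, leaving at most $(k+1)^n$ terms. Each is a product of at most $2n-1$ matrices $E_{w'}$ or $R_q$, indexed by consecutive subwords of $w$. By Lemma II.2(b), the norm of each term is bounded independently of $k$ and of the positions. Hence $\|H\|_{D,k}=O(k^n)$, contradicting $\gamma_D(H)>1$.

**(III) A function $P$ as in (II) exists $\implies$ $N_D(H,\varepsilon)=\Omega(\log(1/\varepsilon))$.** Choose complex $\lambda,x,y$ with $P(A)x=\lambda x$, $|\lambda|>1$ and $yx=1$. Take coefficients $b_v,c_{v'}$ as in (2), and set
$$K=\sum_{v,v'}\|c_{v'}\|_2\|b_v\|_2,\qquad L=\sum_w|P(w)|.$$
Let $(\{\tilde A_q\},\tilde B,\tilde C)$ be a $D$-certified model of dimension $N$ and error at most $\varepsilon$. Define
$$a_t=\sum_{v,v'}c_{v'}\tilde C\tilde A_{v'}P(\tilde A)^t\tilde A_v\tilde Bb_v.$$
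The same expression for the true system equals $\lambda^t$. Expanding the power into words gives $|a_t-\lambda^t|\le KL^t\varepsilon$.

Let $\chi(\zeta)=\sum_t\chi_t\zeta^t$ be the characteristic polynomial of $P(\tilde A)$. Its roots lie in the closed unit disc by Lemma II.2(c), and $\sum_t\chi_ta_t=0$ by the Cayley–Hamilton theorem. Therefore
$$(|\lambda|-1)^N\le|\chi(\lambda)|=\Big|\sum_t\chi_t(\lambda^t-a_t)\Big|\le K\varepsilon(1+L)^N,$$
which proves (III).

The equivalences in **(A)** follow from (I) and Lemma II.2(c). Applying them to the maps $\theta^{-|w|}H(w)$ gives the statement about rates. In **(B)**, the lower bound follows from (II) and (III). The upper bound follows by truncation, because $H$ decays exponentially. ∎

**Remark III.2 (Quadratic certificates).** A minimal realization is obtained from any other by restricting to an invariant subspace and taking a quotient. Euclidean norms pass to both, so, as in [8],
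$$\gamma_2(H)=\inf\{\theta>0:\exists X\succ0,\ A_q^TXA_q\preceq\theta^2X\text{ for all }q\}$$
for a minimal realization. If $H$ is UD and $\gamma_2(H)\le1$, the systems $(\{\theta A_q\},B,C)$ with $0<\theta<1$ are $2$-certified. Their responses converge uniformly to $H$ as $\theta\uparrow1$. Hence every UD map of Hankel-rank $n<\infty$ satisfies exactly one of two alternatives: $N_2(H,\varepsilon)\le n$ for all $\varepsilon>0$, or $N_2(H,\varepsilon)=\Theta(\log(1/\varepsilon))$.

To find the dependence on the rank and the decay rate, we need a sharper estimate than the one in (III).

**Lemma III.3.** *Let $0\le r<b<1$ and $0<\varepsilon<1/4$. Suppose that $M\in\mathbb R^{N\times N}$ has $\rho(M)\le r$, and that $\|\tilde CM^t\tilde B-b^tI_m\|_2\le\varepsilon$ for all integers $t\ge0$. Then*
$$N\ge\frac{m\,b(b-r)}{2(1-b^2)}\ln\frac1{4\varepsilon}.$$

*Proof.* Put $E(z)=I_m-(1-bz)\tilde C(I-zM)^{-1}\tilde B$. Then $E(1/b)=I_m$. For $|z|=b$,
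$$E(z)=(1-bz)\sum_{t\ge0}(b^tI_m-\tilde CM^t\tilde B)z^t,\qquad\text{so}\qquad\|E(z)\|_2\le\frac{\varepsilon|1-bz|}{1-b}.$$
Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $M$. The function
$$g(z)=\det\begin{bmatrix}I-zM&\tilde B\\(1-bz)\tilde C&I_m\end{bmatrix}=\det E(z)\prod_i(1-\mu_iz)$$
is a polynomial of degree at most $N$, since only the first $N$ columns depend on $z$, each affinely. Hence
$$\psi(z)=\frac{b^Ng(z)}{(1-b^3/z)^m\prod_i(z-b^2\bar\mu_i)}$$
is holomorphic on $|z|\ge b$, including at infinity.

On $|z|=b$ we have $|z-b^2\bar\mu_i|=b|1-\mu_iz|$ and $|1-b^3/z|=|1-bz|$. Thus $|\psi|\le(\varepsilon/(1-b))^m$ on this circle. The maximum principle at $z=1/b$ gives
$$\prod_i\frac{|b^2-b\mu_i|}{|1-b^3\bar\mu_i|}\le\Big(\varepsilon\,\frac{1-b^4}{1-b}\Big)^m\le(4\varepsilon)^m.$$
For $|\mu|\le a<1$, the standard inequality for the pseudo-hyperbolic distance reads $|a-\mu|/|1-a\bar\mu|\ge(a-|\mu|)/(1-a|\mu|)$. With $a=b^2$ and $\mu=b\mu_i$, it shows that each factor is at least $b(b-r)/(1-b^3r)$. Consequently,
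$$m\ln\frac1{4\varepsilon}\le N\ln\frac{1-b^3r}{b(b-r)}=N\ln\Big(1+\frac{(1-b^2)(1+br)}{b(b-r)}\Big)\le\frac{2N(1-b^2)}{b(b-r)}.\qquad∎$$

For $\beta\in(0,1)$, let $\mathcal H(n,\beta)$ be the class of response maps, of any size $n_y\times m$, that have Hankel-rank at most $n$ and satisfy $\|H(w)\|_2\le\beta^{|w|}$ for all $w$.

**Theorem III.4.**

**(A)** *For every $H\in\mathcal H(n,\beta)$ and $0<\varepsilon<1$,*
$$N_D(H,\varepsilon)\le n\Big\lceil\frac{\ln(1/\varepsilon)}{1-\beta}\Big\rceil.$$

**(B)** *Let $n\ge2$ be even and $D^2(1-\beta)\le1/9$. There is $H\in\mathcal H(n,\beta)$, with $n_y=m=n/2$, such that for all $0<\varepsilon<1/4$,*
$$N_D(H,\varepsilon)\ge\frac{n}{80D^2(1-\beta)}\ln\frac1{4\varepsilon}.$$
*In particular, $H$ has no $D$-certified realization.*

**(C)** *If $D^2(1-\beta)\ge2^{n_p}$, then every $H\in\mathcal H(n,\beta)$ has a $D$-certified realization.*

For $\varepsilon\le1/16$, the bounds in (A) and (B) differ by a factor $O(D^2)$. By (B) and (C), for every $n\ge2$, the least degree that permits exact certified realization of all of $\mathcal H(n,\beta)$ lies between $\frac13(1-\beta)^{-1/2}$ and $2^{n_p/2}(1-\beta)^{-1/2}+2$.

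*Proof.* For **(A)**, truncate a minimal realization at $t=\lceil\ln(1/\varepsilon)/(1-\beta)\rceil$. The error is at most $\beta^t\le e^{-(1-\beta)t}\le\varepsilon$.

Steps (I) and (II) below prove **(B)**. They use the fact that a polynomial bounded on $\Delta$ is also controlled slightly outside it. Step (III) proves **(C)**.

**(I) A spectral inequality for all $D$-certified families.** Let $s_j=\cos(j\pi/D)$ for $0\le j\le D$, and let $s_*=\cosh(2/D)$. Lagrange interpolation gives numbers $\ell_j$ such that $f(s_*)=\sum_j\ell_jf(s_j)$ whenever $\deg f\le D$. Since $s_*>s_0>\dots>s_D$, the sign of $\ell_j$ is $(-1)^j$. Taking $f=1$ and $f=T_D$ gives $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=\cosh2$.

Put $\nu_*=2/(1+\cosh2)>2/5$, and $\nu_j=\nu_*|\ell_j|$ for odd $j$. Then $\sum_{j\text{ even}}\ell_j=1/\nu_*$ and $\nu_*+\sum_{j\text{ odd}}\nu_j=1$. If $\deg f\le D$ and $f\le1$ on $[-1,1]$, then
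$$\nu_*f(s_*)+\sum_{j\text{ odd}}\nu_jf(s_j)=\nu_*\sum_{j\text{ even}}\ell_jf(s_j)\le1.\tag{6}$$

Let $p(s)=\frac{1+s}2e_1+\frac{1-s}2e_2$. Define $P:Q^3\to\mathbb R$ by the following identity in noncommuting variables $X_q$:
$$P(X)=\nu_*X_1X_2X(p(s_*))+\sum_{j\text{ odd}}\nu_jX_1X_1X(p(s_j)).$$
Since $\|p(s_*)\|_1=s_*$, $\|p(s_j)\|_1=1$ and $s_*-1\ge2/D^2$, we have
$$\sum_w|P(w)|\le\lambda:=1+\nu_*(s_*-1),\qquad\lambda\ge1+\frac4{5D^2}.\tag{7}$$

Suppose that a form $V$ of degree $D$ has rate at most $1$ for $\{\tilde A_q\}$, and let $V(x)\le1$. The polynomial $f(s)=V(\tilde A(p(s))x)$ has degree at most $D$, is nonnegative on $\mathbb R$, and is at most $1$ on $[-1,1]$. The matrices $\tilde A_1,\tilde A_2$ do not increase $V$. Thus (4), Jensen's inequality and (6) give
$$|P(\tilde A)x|_V\le\nu_*f(s_*)^{1/D}+\sum_{j\text{ odd}}\nu_jf(s_j)^{1/D}\le1.$$
This bound extends to the convex hull of $\{V\le1\}$. Hence
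$$\rho(P(\tilde A))\le1.\tag{8}$$

**(II) A stable map that violates (8).** Let $m=n/2$ and
$$S_1=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad S_2=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\qquad S_q=0\quad(q>2).$$
Let $H$ be realized by $A_q=\beta S_q\otimes I_m$, $B=e_1\otimes I_m$ and $C=B^T$. Each $S_q$ maps the set $\{0,\pm e_1,\pm e_2\}\subset\mathbb R^2$ into itself, so $H\in\mathcal H(n,\beta)$.

We have $S(p(s))e_1=(\frac{1+s}2,\frac{1-s}2)^T$. It follows that $S_1S_2S(p(s))e_1=se_1$ and $S_1S_1S(p(s))e_1=e_1$. Therefore $P(S)e_1=\lambda e_1$. With $b=\beta^3$,
$$C\big(P(A)/\lambda\big)^tB=b^tI_m\qquad(t\ge0).$$

Let $(\{\tilde A_q\},\tilde B,\tilde C)$ be a $D$-certified model of dimension $N$ and error at most $\varepsilon$, and put $M=P(\tilde A)/\lambda$. By (7), the absolute values of the coefficients of $(P(X)/\lambda)^t$ sum to at most $1$. Hence $\|\tilde CM^t\tilde B-b^tI_m\|_2\le\varepsilon$ for all $t$. By (8), $\rho(M)\le r:=1/\lambda$.

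By (7) and the assumption on $\beta$,
$$1-r\ge\frac4{5D^2+4}\ge\frac2{3D^2},\qquad1-b\le3(1-\beta)\le\frac1{3D^2}.$$
Thus $b-r\ge1/(3D^2)$ and $b\ge11/12$. Also $1-b^2\le6(1-\beta)$. Lemma III.3 yields
$$N\ge\frac{11m}{432D^2(1-\beta)}\ln\frac1{4\varepsilon}\ge\frac n{80D^2(1-\beta)}\ln\frac1{4\varepsilon}.$$

**(III) $D^2(1-\beta)\ge2^{n_p}$ $\implies$ $\|H\|_{D,k}\to0$ for every $H\in\mathcal H(n,\beta)$.** The assumption forces $D\ge4$. Write $\sigma=\sum_qp_q$ and define
$$\Phi(p)=\sigma^D\Big(1+\frac1D\sum_\eta\big(1+T_D(\eta^Tp/\sigma)\big)\Big),$$
where $\eta$ ranges over the $2^{n_p-1}$ sign vectors with $\eta_1=1$. The denominators cancel, so $\Phi$ is a form of degree $D$. On $\Delta$ we have $\Phi\le c^D$, where $c=(1+2^{n_p}/D)^{1/D}$.

We claim that $\Phi(p)\ge\|p\|_1^D$ on $\mathbb R^{n_p}$. By homogeneity and continuity, it suffices to treat $\sigma=1$. Then $s=\|p\|_1\ge1$, and $|\eta^Tp|=s$ for some $\eta$. Since $D$ is even, $T_D$ is even and $1+T_D\ge0$ on $\mathbb R$. So $\Phi(p)\ge1+T_D(s)/D$. For $t>0$, the binomial expansions of $(\cosh t\pm\sinh t)^D$ give
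$$T_D'(\cosh t)=D\,\frac{\sinh Dt}{\sinh t}\ge D^2\cosh^{D-1}t.$$
Integration gives $T_D(s)\ge1+D(s^D-1)$, which proves the claim.

Let $h$ be an entry of $H$ restricted to $Q^k$. Then
$$h(p^1\otimes\cdots\otimes p^k)^D\le\beta^{Dk}\prod_{i\le k}\|p^i\|_1^D\le\beta^{Dk}\prod_{i\le k}\Phi(p^i).$$
Hence (5) holds with $W_j=\beta^{Dk}c^{D(k-j)}\prod_{i\le j}\Phi(p^i)$ for $j<k$. Lemma II.3 gives $\|H\|_{D,k}\le(c\beta)^k$. Finally,
$$\ln c\le2^{n_p}/D^2\le1-\beta<-\ln\beta,$$
so $c\beta<1$. Statement **(C)** now follows from Theorem III.1(A). ∎

**Remark III.5.** The proofs of both lower bounds use (3) only with $\theta=1$, so non-strict certificates do not help. The example in Theorem III.4(B) contracts the $\ell_1$ norm by the factor $\beta$ at every step. Its approximation cost is therefore caused entirely by the type of certificate.

## IV. Special cases

The reductions to SLSs described in [1, Sec. IV] preserve the state matrices. They therefore preserve both dimensions and certificates.

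### A. State-affine systems

Consider SASs $x(t+1)=A_{u(t)}x(t)+b_{u(t)}$, $y(t)=Cx(t)+d$, with input set $Q$ and one initial state. For a response $H:Q^*\to\mathbb R^{n_y}$, let $\Psi_H(w)$ be the matrix with columns $H(qw)-H(w)$, $q\in Q$. Then
$$H(w)=H(\varnothing)+\sum_{j=1}^{|w|}\Psi_H\big(w[j+1]\cdots w[|w|]\big)e_{w[j]}.\tag{9}$$
By [1, Sec. IV-A], a SAS realization of $H$ gives a SLS realization of $\Psi_H$ with the same $A_q$, and conversely.

**Corollary IV.1.** *Suppose that $\Psi_H$ is UD and has finite Hankel-rank. Then $H$ has a $D$-certified SAS realization iff $\gamma_D(\Psi_H)<1$. If $\gamma_D(\Psi_H)>1$, the least dimension of a $D$-certified SAS approximating $H$ uniformly within $\varepsilon$ is $\Theta(\log(1/\varepsilon))$.*

*Proof.* The first claim is Theorem III.1(A). If $G$ approximates $H$ within $\varepsilon$, then $\Psi_G$ approximates $\Psi_H$ within $2\sqrt{n_p}\,\varepsilon$, so Theorem III.1(B) gives the lower bound. For the upper bound, write $\|\Psi_H(w)\|_2\le K\beta^{|w|}$ with $\beta<1$. Truncating $\Psi_H$ at time $t$ changes (9) by at most $K\beta^t/(1-\beta)$. ∎

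### B. LPV-SSA/LSS

Consider LPV-SSAs
$$x(t+1)=A(p(t))x(t)+B(p(t))v(t),\qquad y(t)=C(p(t))x(t),\qquad x(0)=0,$$
whose scheduling set is the whole simplex $\Delta$. The response $H$ is determined by the sub-Markov parameters $S_H(qwq')=C_{q'}A_wB_q$. Let $\Psi_H(w)$ be the block matrix $[S_H(qwq')]_{q',q}$. Stacking the $C_q$ and placing the $B_q$ side by side identifies LPV-SSA realizations of $H$ with SLS realizations of $\Psi_H$.

We measure the error between $H$ and $G$ by $\sup_s\|S_H(s)-S_G(s)\|_2$. By [1, Sec. IV-B], this is the supremum of the impulse response error over all times and scheduling signals.

**Corollary IV.2.** *Let $N_D$ refer to LPV-SSA models and to this error.*

**(A)** *Theorem III.1 holds for responses $H$ of LPV-SSAs, with the rank, decay and norm conditions imposed on $\Psi_H$.*

**(B)** *Theorem III.4 holds, with the same constants, for the class of responses of LPV-SSAs of dimension at most $n$ that satisfy $\|S_H(s)\|_2\le\beta^{|s|-2}$ for all $|s|\ge2$. The example has $n/2$ inputs and $n/2$ outputs.*

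*Proof.* The error is within a factor $n_p$ of the uniform distance between $\Psi_H$ and $\Psi_G$. This gives (A).

For (B), truncation at time $t$ has error at most $\beta^t$. Step (III) in the proof of Theorem III.4 uses only bounds on the entries, so it applies to $\Psi_H$. For the lower bound, take the example of step (II) with $B_q=B$ and $C_q=C$ for all $q$. Any approximating LPV-SSA yields an approximating SLS $(\{\tilde A_q\},\tilde B_1,\tilde C_1)$ of the same dimension and no larger error. ∎

The worst-case induced $\ell_2$ or $\ell_\infty$ gain of the error system, with Euclidean norms on signal values, is at least the impulse response error. For truncation at time $t$ it is at most $\beta^t/(1-\beta)$. Hence, for fixed $D$, $n\ge2$, $D^2(1-\beta)\le1/9$ and $\varepsilon\le\min\{1/16,1-\beta\}$, the worst-case cost is $\Theta(n\log(1/\varepsilon)/(1-\beta))$ in these gains as well.

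An LSS is obtained by restricting $p(t)$ to the vertices of $\Delta$. A convex form satisfying (3) at the vertices satisfies it on all of $\Delta$. Corollary IV.2 with $D=2$ therefore applies to quadratically stable LSSs. Its lower bounds also apply to LSSs with a convex common Lyapunov form of degree $D$.

## V. Conclusions

Imposing stability on models of a uniformly decaying map of finite Hankel-rank costs no states. Imposing a polynomial certificate of fixed degree on the convex hull of the modes can, for slowly decaying maps, cost as much as truncating the response, up to a constant factor. For a fixed number of modes, exact certified realization of all such maps becomes possible at degrees of order $(1-\beta)^{-1/2}$.

We have not determined the cost in the boundary case $\gamma_D(H)=1$ with $D\ge4$. The optimal dependence on $D$ in Theorem III.4(B), the optimal dependence on $n_p$ in Theorem III.4(C), and the least dimension of the exact certified realizations also remain open.
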